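# Circumnavigating a Fast Target Using Distance Measurements: An Exponential Gap Between Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an agent of speed at most $1$ must circumnavigate a target of speed at most $v<1$, and measures only its distance from the target. The target's motion is otherwise arbitrary, and neither party has an acceleration limit. We give control laws that achieve this with arbitrarily small range error, for every $v<1$ in the plane and for $v<1/\sqrt2$ in three dimensions. Our main result is that in three dimensions a speed advantage is not always enough. For $v$ sufficiently close to $1$, every deterministic law with positive latency, however small, that guarantees circumnavigation must allow the range to vary by a factor $\exp(C/\sqrt{1-v^2})$, where $C>0$ is an absolute constant. This holds with exact measurements and a known initial target position. A spiral maneuver shows that the order of the exponent is optimal.

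## I. Introduction

A vehicle sent to observe a target is often required to travel around it at a safe and roughly constant distance. When the target is uncooperative, that distance may be all the vehicle can sense. This paper asks how fast the target may move before the task becomes impossible.

Shames, Dasgupta, Fidan and Anderson [1] solved the problem for a stationary target in two and three dimensions, using the estimator of [2], and left open the case of a moving target. In [3] they treated sufficiently slow drift. For faster targets in the plane, [4] gives a sliding mode law and [5] a PD-like law, both for a nonholonomic agent and a target of bounded acceleration. In three dimensions, [6] gives a law that works under restrictions on the motion of the targets, and [7] uses two cooperating agents. These works analyze particular controllers. They do not say whether distance measurements always suffice when the agent is the faster party.

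As noted in [1], this is a *dual control* problem [8]: one motion must both locate the target and go around it. For a stationary target the two aims support each other. We show that for a fast target in three dimensions they conflict. Let $\Lambda_n(v)$ be the infimum of the ratios of largest to smallest range at which circumnavigation in $\mathbb R^n$ can be guaranteed, for target-to-agent speed ratio $v$. For deterministic laws with arbitrarily small positive latency, and with only speeds constrained, we prove
$$\Lambda_2(v)=1\quad(v<1),\qquad \Lambda_3(v)=1\quad(v<1/\sqrt2),$$
$$\log\Lambda_3(v)=\Theta\big((1-v^2)^{-1/2}\big)\quad\text{as } v\to1 .$$
The lower bound is the main contribution. It shows that against an agent that keeps its range within fixed limits, a slightly slower target can hold the line of sight in a narrow cone of its own choosing. No deterministic excitation of the agent's trajectory prevents this.

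Section II formulates the problem. Section III gives the control laws and Section IV analyzes them. Section V proves the lower bound, and Section VI the matching upper bound. Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Statement

The target $x(t)$ and the agent $y(t)$ follow Lipschitz paths in $\mathbb R^n$, $n\in\{2,3\}$, with
$$\|\dot x\|\le v<1,\qquad \dot y=u,\qquad \|u\|\le1 .$$
Relations involving derivatives hold almost everywhere. Write
$$r=x-y,\quad D=\|r\|,\quad \theta=r/D,\quad \delta=1-v,\quad \mu=\sqrt{1-v^2}.$$
Then $|\dot D|\le\|\dot r\|\le2$ and $\|\dot\theta\|\le 2/D$.

**Constraint 2.1.** A control law is a deterministic map from continuous range signals $D(\cdot)$ to measurable inputs $u(\cdot)$ with $\|u\|\le1$. It has a latency $\tau>0$: for every $t\geq 0$, $u$ on $[0,t+\tau]$ is determined by $D$ on $[0,t]$.

The law may be discontinuous, may have unlimited memory, and may use the agent's own position. Any target path determines a unique closed-loop motion, obtained in steps of length $\tau$.

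**Problem 2.1.** Given $d>0$ and $\Lambda\ge1$, find a control law such that for every target path:

(a) $d\le D(t)\le\Lambda d$ for all sufficiently large $t$;

(b) for every unit vector $e$, $e^\top r(t)\le0$ at arbitrarily large times $t$.

Condition (b) asks only that the agent does not remain on one side of the target forever. Any orbit centered at the target satisfies it. We define $\Lambda_n(v)$ as the infimum of those $\Lambda$ for which the problem is solvable. By scaling it is independent of $d$, and it is nondecreasing in $v$.

If $r$ itself were measured, any $\Lambda>1$ would be attainable for every $v<1$. The agent would pursue $x(t-\tau)$ plus an offset that tours a sphere at a speed below $\delta$. Any obstruction is therefore due to the sensor. Two questions arise:

1. When can the range be held almost constant?
2. When it cannot, by how much must it vary?

## III. Proposed Algorithms

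The laws of this section use a measurement $\bar D$ with $|\bar D-D|\le\varepsilon$. Taking $\bar D(t)=D(\max\{t-\tau,0\})$ with $\tau\le\varepsilon/2$ makes them satisfy Constraint 2.1. They form no estimate of $x$.

The agent first moves at unit speed in a fixed direction $e_0$ until $t_s=8(\bar D(0)+2d)/\delta$. For $\varepsilon\le d$ this gives
$$e_0^\top r(t_s)\le D(0)-\delta t_s\le-8d. \tag{3.1}$$
For $t\ge t_s$ define the reference range and the range errors
$$D^*=\max\{d,\ \bar D(t_s)-c(t-t_s)\},\quad E=D-D^*,\quad \bar E=\bar D-D^* .$$
With $\mathrm{sat}$ denoting saturation to $[-1,1]$, generate
$$\dot w=c\,\mathrm{sat}(\bar E/\eta),\quad w(t_s)=0,\qquad \chi=k(\bar E+w).$$

The first law is
$$u=\gamma(\chi). \tag{3.2}$$
Here $\gamma$ is a $2\pi$-periodic curve on the unit sphere, with Lipschitz constant $L\ge1$, that passes within $c$ of every unit vector. For $n=2$ we take $\gamma(\chi)=[\cos\chi,\sin\chi]^\top$ and $L=1$.

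The second law, for $n=3$, is
$$u=\frac1{\sqrt2}R(t)\,[\cos\chi,\ \sin\chi,\ g]^\top,\qquad g=\mathrm{sat}(3-\bar E/\eta). \tag{3.3}$$
The rotation matrix $R$ has third column $y^*$. It is constant, with $y^*=e_0$, until $D^*$ reaches $d$. Thereafter $\dot R=A(t)R$, where $A(t)$ is skew symmetric and $\|A(t)\|\le 8c/d$. As in [1], the solution of $\dot y^*=A(t)y^*$ specifies the side of the target on which the agent should be.

**Assumption 3.1.** For (3.2), $0<10c\le\delta$. For (3.3), $0<10c\le 1/\sqrt2-v$ and $L=1$. In both cases
$$0<\eta\le c^2d/50,\qquad k\ge 8\pi/\eta,\qquad \varepsilon\le c/(kL).$$

In particular $\varepsilon\le\eta/4$.

The planar form of (3.2) is the time integral of the turn-rate law of [5], without its bias term. What is added here is an analysis that needs no bound on the target's acceleration. Placing a measurement in the phase of a bounded input is also the device of bounded extremum seeking [9]. The barrier argument below is in the spirit of Nussbaum [10].

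## IV. Analysis

We first show that $\xi=E+w$ varies slowly. Under (3.3) write $R^\top\theta=[\theta_h^\top,\theta_3]^\top$ with $\theta_h\in\mathbb R^2$.

**Lemma 4.1.** Let Assumption 3.1 hold, and let $D\ge d/2$ on $[t_0,t]$, where $t_0\ge t_s$. Fix one of the two signs. Under (3.2), or under (3.3) if
$$\|\theta_h\|\pm g\theta_3\ge1-4c\quad\text{on }[t_0,t], \tag{4.1}$$
there holds $\pm(\xi(t)-\xi(t_0))\le \eta/4+c(t-t_0)/2$.

*Proof.* We treat the plus sign; for the other, replace $\theta$ by $-\theta$. We have
$$|\dot\xi+\theta^\top u|\le v+2c,\qquad |\chi-k\xi|\le c/L. \tag{4.2}$$
Divide $[t_0,t]$ into at most $1+5(t-t_0)/(cd)$ windows of length at most $cd/5$. Within a window starting at $t_1$, both $\theta$ and $R^\top\theta$ move by at most $c$.

Under (3.2), choose $\chi_0$ with $\|\gamma(\chi_0)-\theta(t_1)\|\le c$. Whenever $k\xi$ is within $c/L$ of $\chi_0+2\pi\mathbb Z$, we have $\theta^\top u\ge1-4c$.

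Under (3.3), let $\chi_0$ be a polar angle of $\theta_h(t_1)$. Whenever $k\xi$ is within $c$ of $\chi_0+2\pi\mathbb Z$,
$$\sqrt2\,\theta^\top u\ge\|\theta_h\|-4c+g\theta_3\ge1-8c .$$

In both cases (4.2) gives $\dot\xi<0$ at these times. So $k\xi$ cannot cross any of the levels $\chi_0+2\pi\mathbb Z$ upward, and $\xi$ gains at most $2\pi/k\le\eta/4$ per window. Finally, $5\eta/(4cd)\le c/2$. ∎

If $\pm E\ge5\eta/4$ on $[t_0,t]$, then $\dot w=\pm c$ there, and the conclusion of the lemma becomes
$$\pm E(t)\le \pm E(t_0)+\eta/4-c(t-t_0)/2. \tag{4.3}$$

**Lemma 4.2.** Let Assumption 3.1 hold. Under (3.2), $|E|\le3\eta/2$ for all $t\ge t_s$. Under (3.3), $|E|\le9\eta/2$ for as long as $y^{*\top}r\le0$.

*Proof.* Initially $|E|\le\varepsilon$. Under (3.2), apply (4.3) from the last time that $|E|=5\eta/4$.

Under (3.3) we have $\theta_3\le0$. If $E\ge17\eta/4$ then $g=-1$, and if $E\le-5\eta/4$ then $g=1$. In either case the left side of (4.1), taken with the sign of $E$, is $\|\theta_h\|+|\theta_3|\ge1$. So (4.3) gives $-3\eta/2\le E\le 9\eta/2$.

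These bounds imply $D>d/2$, so by continuity that hypothesis of Lemma 4.1 is never lost. ∎

The next two theorems are proved in Appendices A and B.

**Theorem 4.1.** Let $n=2$ and $v<1$, and consider (3.2) under Assumption 3.1. For every target path, $|D-d|\le3\eta/2$ after a finite time. The continuous polar angle $\psi$ of $r$ obeys
$$\liminf_{t\to\infty}\frac{|\psi(t)|}{t}\ge\frac{1-v-13c/\delta^2}{d}.$$
Taking $c$ small gives $\Lambda_2(v)=1$.

**Theorem 4.2.** Let $n=3$ and $v<1/\sqrt2$, and consider (3.3) under Assumption 3.1. For every target path and all $t\ge t_s$,
$$|D-D^*|\le9\eta/2,\qquad y^{*\top}(y-x)\ge cd/2 .$$
With a suitable $A(t)$ condition (b) holds, and so $\Lambda_3(v)=1$.

## V. The Obstruction in Three Dimensions

We now show that no law extends Theorem 4.2 to all $v<1$. Let $n=3$. Fix a unit vector $e$, and let $\alpha(t)\in[0,\pi]$ be the angle between $r(t)$ and $e$.

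The target path is built in stages. During a stage we specify only the range signal. A path that explains this signal is selected when the stage is over, which is legitimate because the agent cannot distinguish such paths.

The idea of a stage is as follows. The target first tries to open the range and then tries to close it. To prevent both, the agent must aim more toward the target at first, and less toward it afterward. The target can then step sideways in the first period and step back in the second. This excursion leaves it spare speed with which to reduce $\alpha$.

Fix $\ell\in(0,1/8]$, the size of the sideways step, and set
$$\Delta=\frac{\ell^2}{8},\qquad \lambda=8\mu,\qquad a=\frac{100\mu}{\ell^2},\qquad \kappa=\frac{250\mu}{\Delta^2}=\frac{16000\mu}{\ell^4}.$$
Suppose a stage starts at $t_0$ with $r(t_0)=D_0\theta_0$, where $D_0>0$ and $\|\theta_0\|=1$. Use the scaled time $s=\mu(t-t_0)/D_0$. Let $\hat u=u/\|u\|$, with $\hat u=\theta_0$ if $u=0$, and write
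$$\hat u=q\theta_0+b,\qquad b\perp\theta_0 .$$
Define $\sigma(s)$, and with it $S(s)=\int_0^s\sigma$, in two phases. Times at which $\sigma=0$ are called *waiting times*.

* **Phase 1.** Set $\sigma=1$ if $q\le\kappa+a$, and $\sigma=0$ otherwise. If $S$ reaches $\Delta$, the stage ends. If before that the waiting time totals $2$, Phase 2 begins.
* **Phase 2.** Set $\sigma=-1$ if $q\ge\kappa-a$, and $\sigma=0$ otherwise. The stage ends when $S$ reaches $-\Delta$ or the waiting time in this phase totals $2$.

Call the stage *blocked* if both waiting times total $2$. Otherwise it ends with $|S|=\Delta$. Its scaled duration lies in $[\Delta,5]$. The range signal is
$$D^2=D_0^2\Big(1+2S(s)-2\lambda\int_0^s q\Big). \tag{5.1}$$
It depends causally on $u$.

The following lemma supplies the direction of the sideways step. It rests on the simplest case of the Borsuk–Ulam covering theorem.

**Lemma 5.1.** Let $J_1,J_2\subset\mathbb R$ have measure $2$, and let $b$ be a measurable function with values in the plane $\theta_0^\perp$. Then there are a unit vector $\zeta\perp\theta_0$ and sets $K_i\subset J_i$ of measure $1$ such that $b^\top\zeta\le0$ on $K_1$ and $b^\top\zeta\ge0$ on $K_2$.

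*Proof.* Let $Z$ be the set of unit vectors $\zeta\perp\theta_0$ for which $\{s\in J_1: b^\top\zeta>0\}$ has measure at most $1$. By Fatou's lemma $Z$ is closed. Also $Z\cup(-Z)$ is the whole circle. As the circle is connected, some $\zeta$ lies in $Z\cap(-Z)$. Both $\zeta$ and $-\zeta$ meet the requirement on $J_1$, and one of them meets the requirement on $J_2$. ∎

This is the only step that fails in the plane, where the unit vectors orthogonal to $\theta_0$ form a disconnected set. The key estimate, proved in Appendix C, concerns
$$W=\alpha-\kappa\log D .$$

**Lemma 5.2.** For each $\ell\in(0,1/8]$ there is $v_0<1$ such that the following holds for $v\in[v_0,1)$. For every input $u$ there is a target path on the stage, of speed at most $v$, that starts at $x(t_0)$ and produces (5.1). Moreover:

(i) throughout the stage, $D_0/2\le D\le2D_0$ and $\alpha\le\alpha(t_0)+2\ell$;

(ii) if $\alpha(t_0)<\ell$, then $\alpha\le2\ell$ at the end of the stage;

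(iii) if $\alpha(t_0)\ge\ell$, then $W\le W(t_0)-\mu$ at the end of the stage.

We can now prove the main theorem.

**Theorem 5.1.** Let $n=3$, $\ell\in(0,1/8]$ and $v\in[v_0(\ell),1)$. Take any law obeying Constraint 2.1, any initial positions, any unit vector $e$, and any $d>0$, $\Lambda\ge1$. Then there are a target path of speed at most $v$ and a constant $T$ such that
$$\alpha(t)\le4\ell+16000\,\ell^{-4}\sqrt{1-v^2}\,\log\Lambda \tag{5.2}$$
whenever $t\geq T$ and $d\le D\le\Lambda d$ on $[t-T,t]$.

*Proof.* First fix an arbitrary input $u$. Run stages one after another, choosing the path in each by a fixed rule from its initial state and the input during that stage.

A stage lasts at least $\Delta D_0/\mu$. Hence stages can accumulate at a finite time only if $D$ tends to zero there. In that event, and also if $D(0)=0$, let the target stand still until $D=d/2$, and then resume the stages. Such a pause lasts at least $d/2$, possibly forever. The procedure therefore defines a path of speed at most $v$ on $[0,\infty)$.

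The resulting $D$ on $[0,t]$ is determined by $u$ on $[0,t]$. Indeed, (5.1) is causal, and the initial state of a stage depends only on earlier input. Combining this with Constraint 2.1, induction over the intervals $[0,j\tau]$ gives a pair $(u,D)$ consistent with both the law and the procedure. Let $x(\cdot)$ be the corresponding target path, now a fixed function of time. By uniqueness of the closed-loop motion, the law run against $x(\cdot)$ produces exactly this $u$ and $D$.

Put $N=(\pi+\kappa\log\Lambda)/\mu$ and $T=10\Lambda d(N+3)/\mu$. Suppose $d\le D\le\Lambda d$ on $I=[t-T,t]$. Then $I$ contains no pause and no accumulation of stages. By (i), each stage meeting $I$ lasts at most $10\Lambda d/\mu$. So $I$ contains more than $N$ complete stages. As $W$ varies by at most $N\mu$ on $I$, (iii) shows that one of them starts with $\alpha<\ell$.

Consider the last stage that starts in $I$ with $\alpha<\ell$. If it contains $t$, then $\alpha(t)\le3\ell$. Otherwise it ends with $\alpha\le2\ell$, by (ii). By (iii), $W$ is no larger at the start of the stage containing $t$ than at that end. That stage therefore starts with $\alpha\le2\ell+\kappa\log\Lambda$, and (i) gives (5.2). ∎

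**Remark 5.1.** For fixed $\Lambda$, the right side of (5.2) can be made arbitrarily small by taking $\ell$ small and then $v$ close to $1$. A law satisfying (a) then leaves the line of sight under the target's control. The initial positions are arbitrary, so it does not help the agent to be told $x(0)$.

## VI. A Matching Upper Bound

It remains to show that an exponentially large variation of the range is enough. If $\|u\|=1$, then $\|\dot r+u\|\le v$ gives
$$u^\top\dot r\le-\delta,\qquad u^\top\dot r\le-\tfrac12(\|\dot r\|^2+\mu^2)\le-\mu|\dot D| . \tag{6.1}$$
Thus every change of range costs the target ground along $u$. The agent can spend this gain on turning.

Let the maneuver start at time $0$ with range $D_0>0$. Put $M(t)=\max_{[0,t]}D$, with $M=D_0$ for $t<0$, and put $M_\pi=D_0\exp(\pi/(2\mu))$. For orthonormal $e,e'$ define
$$u=-e\cos\phi+e'\sin\phi,\qquad \phi(t)=\min\Big\{\pi,\ 2\mu\log\frac{M(t-\tau)}{D_0}\Big\}. \tag{6.2}$$

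**Lemma 6.1.** Let $2\pi\tau\le\mu D_0/4$. Under (6.2), the first time $t_f$ at which $D$ equals $\mu D_0/4$ or $2M_\pi$ is finite. Further, $e^\top r\le-\mu D_0/4$ at time $0$ or at time $t_f$.

*Proof.* Since $D(t)\le M(t-\tau)+2\tau$,
$$\int_0^t\dot u^\top r\le\int_0^t D\,\dot\phi\le2\mu\big(\min\{M(t),M_\pi\}-D_0\big)+\frac{\mu D_0}4 . \tag{6.3}$$
The right side is bounded. By the first inequality in (6.1), $u^\top r\to-\infty$ if the maneuver continues forever. Hence $t_f$ is finite.

Suppose $e^\top r(0)>-\mu D_0/4$, that is, $u(0)^\top r(0)<\mu D_0/4$. The total variation of $D$ on $[0,t]$ is at least $2M-D_0-D$. The second inequality in (6.1), together with (6.3), gives
$$u^\top r<\mu D-\mu D_0/2-2\mu\max\{M-M_\pi,0\}. \tag{6.4}$$
Because $u^\top r\ge-D$, this forces $D>\mu D_0/4$. So $D=M=2M_\pi$ at $t_f$. Then $M(t_f-\tau)\ge M_\pi$ and $u(t_f)=e$, and (6.4) reads $e^\top r(t_f)<-\mu D_0/2$. ∎

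**Theorem 6.1.** For every $v<1$,
$$\Lambda_3(v)\le\frac{8}{\sqrt{1-v^2}}\exp\Big(\frac{\pi}{2\sqrt{1-v^2}}\Big).$$
For all $v<1$ sufficiently close to $1$,
$$\Lambda_3(v)\ge\exp\Big(\frac{10^{-8}}{\sqrt{1-v^2}}\Big).$$

*Proof.* For the lower bound take $\ell=1/8$ in Theorem 5.1, so that $\kappa<10^8\mu$. If $\log\Lambda\le10^{-8}/\mu$ and a law satisfies (a), then $\alpha\le3/2<\pi/2$ for all large $t$ along the constructed path. Thus (b) fails.

For the upper bound, note that for law (3.2) the proof of Lemma 4.2 used only $D^*\ge d$, $|\dot D^*|\le c$ and an initial error of at most $\varepsilon$. Put $d_0=8d/\mu$. After the start-up of Section III, alternate two steps:

1. Apply (3.2), with $D^*$ moving at rate $c$ from the measured range to $d_0$.
2. Apply (6.2) until time $t_f+\tau$ of that maneuver.

From the first maneuver onward,
$$\mu(d_0-2\eta)/4-2\eta\le D\le2(d_0+2\eta)\exp(\pi/(2\mu))+2\eta .$$
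As $\eta\to0$, the ratio of these limits tends to the stated bound.

By Lemma 6.1, each maneuver contains a time at which $e^\top\theta\le-m_0$, where $m_0=(\mu/8)\exp(-\pi/(2\mu))$. Let $e$ cycle through a finite set that comes within $m_0$ of every unit vector. Every step ends in finite time, and the durations of the maneuvers are bounded below. Hence (b) holds. ∎

## VII. Future Work and Concluding Remarks

In the model of Section II, any speed advantage allows circumnavigation at almost constant range in the plane. In three dimensions there is a critical ratio $v^*\in[1/\sqrt2,1)$, with $\Lambda_3(v)=1$ below it and $\Lambda_3(v)>1$ above it. As $v\to1$, $\log\Lambda_3(v)$ has exact order $(1-v^2)^{-1/2}$.

The value of $v^*$ is not determined here. The constants in Section V were chosen for ease of proof, and the upper bound they give on $v^*$ is extremely close to $1$. The best constant in the exponent is also open. The lower bound does not cover randomized laws whose random choices are hidden from the target, or targets with a prescribed acceleration limit. Both cases deserve study.

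## References

[1] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements (extended version)," arXiv:0905.4305, 2009.

[2] S. H. Dandach, B. Fidan, S. Dasgupta, and B. D. O. Anderson, "A continuous time linear adaptive source localization algorithm, robust to persistent drift," *Systems & Control Letters*, vol. 58, 2009.

[3] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Automatic Control*, vol. 57, pp. 889–903, 2012.

[4] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Range-only measurements based target following for wheeled mobile robots," *Automatica*, vol. 47, 2011.

[5] F. Dong, K. You, L. Xie, and Q. Hu, "Coordinate-free circumnavigation of a moving target via a PD-like controller," arXiv:2002.06507, 2020.

[6] A. S. Matveev and A. A. Semakova, "Range-only-based three-dimensional circumnavigation of multiple moving targets by a nonholonomic mobile robot," *IEEE Trans. Automatic Control*, vol. 63, 2018.

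[7] F. Liu, S. Yuan, T.-M. Nguyen, and R. Su, "Autonomous 3D moving target encirclement and interception with range measurement," arXiv:2506.13106, 2025.

[8] A. A. Feldbaum, "Dual control theory I–IV," *Automation and Remote Control*, vols. 21–22, 1960–1961.

[9] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Systems & Control Letters*, vol. 63, 2014.

[10] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems & Control Letters*, vol. 3, 1983.

## Appendix

### A. Proof of Theorem 4.1

Consider times at which $D^*=d$. Lemma 4.2 gives the range bound, and hence $|\dot\psi|\le4/d\le kc$. Put $\beta=k\xi-\psi$ and $\bar\beta=\chi-\psi$. Then $|\bar\beta-\beta|\le c$ and $\theta^\top u=\cos\bar\beta$. By (4.2),
$$|\dot\beta/k+\cos\beta|\le v+4c<1-\delta/2 . \tag{A.1}$$

As in [5], the phase is trapped in an interval. The set $\{|\cos\beta|\le1-\delta/2\}$ is a union of disjoint intervals. By (A.1), those with $\sin\beta<0$ are forward invariant, and from outside the set $\beta$ enters one of them in finite time. So $\beta$ eventually stays in a single interval of the set.

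On that interval enlarged by $c$, the sine has a fixed sign $-\varsigma$ and modulus at least $\delta/2$. There the function $F=\cos/|\sin|$ is bounded by $2/\delta$ and has Lipschitz constant at most $4/\delta^2$.

Since $u^\top\dot r=\dot D\cos\bar\beta+D\dot\psi\sin\bar\beta\le-\delta$, we have
$$\varsigma D\dot\psi\ge\delta+\dot D\,F(\bar\beta).$$
Now $|\dot D|\le2$, and $|\dot D-\dot\beta/k|=|\dot\psi/k-\dot w|\le2c$. Also $|D-d||\dot\psi|\le6\eta/d\le c$. Therefore
$$\varsigma d\,\dot\psi\ge\delta-\frac{8c}{\delta^2}-\frac{4c}{\delta}-c+\frac{F(\beta)\dot\beta}{k}.$$
The last term is the derivative of a bounded function. Integration gives the stated rate. For $c<\delta^3/13$ we get $|\psi|\to\infty$, which implies (b). As $\eta$ may be arbitrarily small, $\Lambda_2(v)=1$. ∎

### B. Proof of Theorem 4.2

Let $H=y^{*\top}r+cD^*$. Since $v<1/\sqrt2$, Assumption 3.1 gives $2c\le\delta/2$. By (3.1),
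$$H(t_s)\le D(0)-\delta t_s+c\big(D(0)+2t_s+\varepsilon\big)\le2D(0)+d-\delta t_s/2<0 .$$

Suppose $H$ first reaches $cd/2$ at $t_1$, and let $t_0$ be its last zero before $t_1$. Up to $t_1$ we have $y^{*\top}r<0$, so $|E|\le9\eta/2$ by Lemma 4.2. On $[t_0,t_1]$ we have $-cD^*\le y^{*\top}r\le0$. Thus $|\theta_3|\le2c$, and (4.1) holds for any value of $g$.

By (4.3), $E$ cannot exceed $5\eta/4$ throughout the first $7\eta/c$ time units of this interval. Once it is at most $5\eta/4$, it remains at most $3\eta/2$. Hence $g=1$ for $t_0+7\eta/c\le t\le t_1$. Recall that $\dot D^*\le0$ and that $y^*$ moves only when $D^*=d$. At these times, therefore,
$$\dot H\le v-1/\sqrt2+(8c/d)(1.1d)<0 .$$
Also $\dot H\le3$ throughout $[t_0,t_1]$. So $H(t_1)\le21\eta/c<cd/2$, a contradiction. Thus $H<cd/2$ for all $t\ge t_s$, which gives both inequalities.

Finally, let $y^*$ trace a smooth periodic curve on the unit sphere that starts at $e_0$, has speed at most $8c/d$, and passes within $c/4$ of every unit vector. It is generated by $A=\dot y^*y^{*\top}-y^*\dot y^{*\top}$. Whenever $\|y^*-e\|\le c/4$ and $D\le2d$, we have $e^\top r\le0$. This proves (b), and $\Lambda_3(v)=1$ follows on letting $\eta\to0$. ∎

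### C. Proof of Lemma 5.2

Primes denote derivatives in $s$. Constants in $O(\cdot)$ depend only on $\ell$, and $\mu$ is taken small in terms of $\ell$. Note that $\lambda,a,\kappa=O(\mu)$ and $\kappa>a$.

**Step 1: the path.** If the stage is not blocked, set $\rho\equiv0$ and take any unit $\zeta\perp\theta_0$. If it is blocked, apply Lemma 5.1 to the two sets of waiting times. With $|\cdot|$ denoting measure, set
$$\rho(s)=\ell\big(|K_1\cap[0,s]|-|K_2\cap[0,s]|\big)^2 .$$
Then $\rho$ rises from $0$ to $\ell$ in Phase 1 and returns to $0$ in Phase 2. In both cases
$$\rho'\,b^\top\zeta\le0,\qquad \sigma\rho'=0,\qquad |\rho'|\le\min\{\sqrt\rho,\ 1/4\}. \tag{C.1}$$

Put $Y=(1+2S-\rho^2)^{1/2}$, which lies in $[0.99,1.01]$. Then $YY'=\sigma-\rho\rho'$. Let $P=\kappa+a$ in Phase 1 and $P=\kappa-a$ in Phase 2.

In Phase 1, $Y'>0$ when $q\le P$, and $Y'\le0$ when $q>P$. In Phase 2, $Y'<0$ when $q\ge P$, and $Y'\ge0$ when $q<P$. Hence
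$$(q-P)Y'=-|q-P|\,|Y'| . \tag{C.2}$$

Choose a unit $\nu\perp\theta_0$ with $e=\theta_0\cos\alpha(t_0)+\nu\sin\alpha(t_0)$. Let $m=b$ when $Y'>0$, and $m=\nu$ otherwise. Define
$$\omega'=-\lambda b-PY'm,\qquad \omega(0)=0,$$
$$z=\rho\zeta+\omega,\qquad X=\big(D^2/D_0^2-\|z\|^2\big)^{1/2},\qquad p=X\theta_0+z,$$
with $D$ given by (5.1). We have $\omega=O(\mu)$, so $X$ is well defined and $X=Y+O(\mu)$.

The target path is $x=y+D_0p$. It has the required initial point and range. Claim (i) follows from (5.1) and $\|z\|/X\le2\ell$. At the end of the stage $z=\omega=O(\mu)$, which gives (ii).

**Step 2: the speed bound.** Differentiating $X^2$ gives
$$XX'=YY'-\lambda(q-z^\top b)-\rho'\zeta^\top\omega+PY'z^\top m .$$
If $\rho\ge\sqrt\mu$, then (C.1) gives $\mu|\rho'|\le\sqrt\mu\,\rho|\rho'|\le1.01\sqrt\mu\,|Y'|$. Otherwise it gives $\mu|\rho'|\le\mu^{5/4}$. Therefore
$$X'=Y'-\frac{\lambda(q-z^\top b)}{X}+O(\sqrt\mu)|Y'|+O(\mu^{5/4}). \tag{C.3}$$
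From (C.1), $\|b\|^2=1-q^2$ and $b^\top\nu\le1$,
$$b^\top z'\le-\lambda\|b\|^2-PY'+Pq^2|Y'| . \tag{C.4}$$
Combining (C.2)–(C.4),
$$\hat u^\top p'=qX'+b^\top z'\le-|q-P||Y'|-\lambda B+O(\sqrt\mu)|q||Y'|+O(\mu^{5/4}),$$
where $B=\|b\|^2+(q^2-q\,z^\top b)/X$.

For small $\mu$ we have $X\in[0.9,1.1]$ and $\|z\|\le1/4$. Since $|q|\,\|b\|\le1/2$, it follows that $B\ge1/2$. Since $|q|\le|q-P|+O(\mu)$, the third term is at most $|q-P||Y'|+O(\mu^{3/2})$. Hence, for small $\mu$,
$$\hat u^\top p'\le-4\mu+O(\mu^{5/4})\le-3\mu .$$
Also $\|p'\|\le|Y'|+|\rho'|+O(\sqrt\mu)\le2$. Thus
$$\|\hat u+\mu p'\|^2\le1-6\mu^2+4\mu^2\le v^2,\qquad \|\mu p'\|\le2\mu\le v .$$
The velocity $\dot x=u+\mu p'$ is a convex combination of $\hat u+\mu p'$ and $\mu p'$. So $\|\dot x\|\le v$.

**Step 3: the decrease of $W$.** Let $Y_1$ and $Y_2$ be the values of $Y$ at the end of Phase 1 and at the end of the stage. They coincide if there is no Phase 2. Put
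$$G_+=\int_{Y'>0}PY',\qquad G_-=\int_{Y'<0}P|Y'| .$$
Both are $O(\mu)$, and
$$G_+-G_-=\kappa(Y_2-1)+aQ,\qquad Q=2Y_1-1-Y_2 .$$

At the end of the stage $p=X\theta_0+\omega$, with $\|\omega-G_-\nu\|\le G_++5\lambda$. Since $\alpha(t_0)\ge\ell$ and $G_-=O(\mu)$, the vector $X\theta_0+G_-\nu$ makes the angle $\alpha(t_0)-\arctan(G_-/X)$ with $e$. Its angle with $p$ is at most $\|\omega-G_-\nu\|/X$, because the segment joining the two stays at distance at least $X$ from the origin. So at the end of the stage
$$\alpha-\alpha(t_0)\le\frac{G_+-G_-+40\mu}{Y_2}+O(\mu^2).$$
Also $\log(D/D_0)=\log Y_2+O(\mu)$. With $f(Y)=\log Y-1+1/Y\ge0$, we obtain
$$W-W(t_0)\le-\kappa f(Y_2)+\frac{aQ+40\mu}{Y_2}+O(\mu^2). \tag{C.5}$$
Note that $Y_2\ge1-2\Delta$. There are two cases.

**Case I: the stage is blocked.** Then $Y_1\le1+\Delta-\ell^2/2$, so $Q\le4\Delta-\ell^2=-\ell^2/2$. Hence $aQ+40\mu\le-10\mu$.

**Case II: the stage is not blocked.** Then $Q\le4\Delta=\ell^2/2$, so the second term of (C.5) is at most $91\mu$. Since $|S|=\Delta$ at the end of the stage, $|Y_2-1|\ge0.99\Delta$. Now $f$ and its first derivative vanish at $1$, and its second derivative exceeds $0.9$ on $[0.99,1.01]$. Hence $\kappa f(Y_2)\ge0.4\kappa\Delta^2=100\mu$.

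In both cases the right side of (C.5) is at most $-9\mu+O(\mu^2)$, which is below $-\mu$ for small $\mu$. This proves (iii). ∎
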